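# Deciding Strong Equivalence of Logic Programs with Many Rules and Small Deficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we extend Lin and Chen's exact condition for deleting a rule in the presence of two others to any number of propositional disjunctive rules, provided that their deficiency δ is small. Roughly, δ is the largest amount by which a subset of these rules outnumbers the atoms it mentions outside the rule to be deleted. For δ ≤ 1, and for any two rules, we show that the deletion preserves strong equivalence exactly when it has a classical justification in which the relevant head atoms do not depend on a negated atom. For every fixed δ we give a deterministic polynomial-time test. We also give a randomized test with one-sided error whose running time is $2^{O(\delta)}\delta!$ times a fixed polynomial.

## 1. Introduction

In this paper we study when a rule can be deleted from a propositional logic program, in the presence of $k$ other rules, while preserving strong equivalence. We place no bound on $k$. We bound instead a quantity called the deficiency, which is at most $k$ and can be 1 for arbitrarily large $k$.

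Lin and Chen (2007) called this the $k$-1-0 problem. Their main theorem solves it for $k=2$, by a condition that they checked on some 120 million triples of rules and then proved in general. Wong (2008) gave a sound and complete calculus for all $k$. Zhang, Zhang, Feng, and Wang (2020) automated the search for conditions for a given number of rules, and ran it on several small cases. Neither result gives an efficient test as $k$ grows, and the unrestricted problem is coNP-complete (Lin, 2002; Turner, 2003).

In classical logic, a bound on the number of clauses can be relaxed to a bound on the deficiency, the number of clauses minus the number of variables. Minimally unsatisfiable formulas have deficiency at least one (Aharoni & Linial, 1986), and those of deficiency one were described by Davydov, Davydova, and Kleine Büning (1998). Satisfiability is polynomial when all subsets of clauses have bounded deficiency (Fleischner, Kullmann, & Szeider, 2002), and is even fixed-parameter tractable (Szeider, 2004). Kullmann (2011) extended this theory to non-Boolean clauses whose literals each exclude one value.

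These results do not directly apply to strong equivalence. A rule is in general not a single clause of either kind. Lin's (2002) translation to classical logic uses two clauses per rule, and two variables and one clause per atom. So it turns $k$ rules over $k-1$ atoms into a formula of deficiency $k+1$.

We show that the deficiency δ of the rules themselves nevertheless controls the problem.

- For δ ≤ 1, the $k$-1-0 problem has an explicit solution, consisting of classical entailment and a condition on the dependency graph. The same condition is exact for any two rules, so it contains Lin and Chen's theorem (Theorem 5).
- For each fixed δ the problem is in P, and it has a randomized fixed-parameter algorithm in δ (Theorem 6).
- Every non-trivial positive instance comes from one with δ ≤ 1 by renaming or identifying atoms and adding rules (Theorem 7).

Section 2 fixes the notation, and Section 3 defines the deficiency. Section 4 proves general results about a class of three-valued clauses. Section 5 applies them to the $k$-1-0 problem, Section 6 draws consequences for program simplification, and Section 7 lists what remains open.

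## 2. Answer Set Programming

A *rule* $r$ has the form $Hd_r \leftarrow Ps_r, not\,Ng_r$, where $Hd_r$, $Ps_r$ and $Ng_r$ are finite sets of atoms and the head is read disjunctively. A *program* is a finite set of rules. We write $At(\cdot)$ for the set of atoms occurring in an object.

Programs $P_1$ and $P_2$ are *strongly equivalent*, written $P_1\simeq_{se}P_2$, if $P_1\cup P$ and $P_2\cup P$ have the same answer sets (Gelfond & Lifschitz, 1991) for every program $P$. We need only the following three-valued description of this relation.

A *valuation* $v$ maps atoms to $\{0,\frac12,1\}$. It *satisfies* $r$ if

$$v(p)\ge\tfrac12 \text{ for some } p\in Ng_r,\quad\text{or}\quad \min_{p\in Ps_r}v(p)\le\max_{p\in Hd_r}v(p), \tag{1}$$

where an empty minimum is 1 and an empty maximum is 0. A valuation is *classical* if it does not take the value $\frac12$.

**Theorem 1 (Lifschitz, Pearce, & Valverde, 2001)** *Two programs are strongly equivalent iff they are satisfied by the same valuations.*

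We write $P\models r$ for $P\cup\{r\}\simeq_{se}P$. By Theorem 1, this holds iff every valuation satisfying $P$ satisfies $r$. A rule is *trivial* if $Ps_r\cap(Hd_r\cup Ng_r)\ne\emptyset$, and then every valuation satisfies it. A rule is *canonical* if its three sets are pairwise disjoint.

## 3. The Problem

The $k$-$m$-$n$ problem asks whether

$$\{r_1,\dots,r_k,u_1,\dots,u_m\}\simeq_{se}\{r_1,\dots,r_k,v_1,\dots,v_n\}.$$

This holds iff each side entails the rules of the other. So the central case is the $k$-1-0 problem, which asks whether $P\models r$ for a program $P$ with $k$ rules. The result that we extend is the following.

**Theorem 2 (Lin & Chen, 2007, Theorem 8)** *For canonical rules, $\{r_1,r_2\}\models r$ iff $\{r_1\}\models r$, or $\{r_2\}\models r$, or there is an atom $p$ such that:*

1. *$p\in(Ps_{r_1}\cup Ps_{r_2})\cap(Hd_{r_1}\cup Hd_{r_2}\cup Ng_{r_1}\cup Ng_{r_2})$;*
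2. *for $i=1,2$, we have $Hd_{r_i}\setminus\{p\}\subseteq Hd_r\cup Ng_r$, $Ps_{r_i}\setminus\{p\}\subseteq Ps_r$ and $Ng_{r_i}\setminus\{p\}\subseteq Ng_r$;*
3. *for $\{i,j\}=\{1,2\}$, if $p\in Ps_{r_i}\cap Ng_{r_j}$ then $Hd_{r_i}\cap Hd_r=\emptyset$.*

Here two rules interact through one atom. We shall allow $k$ rules to interact through $k-1$ atoms, and more generally through $k-\delta$ atoms.

**Definition 1** *Let $r$ be non-trivial, and let $H_r=Hd_r\setminus Ng_r$. The* residue *$P/r$ is obtained from $P$ in two steps.*

1. *Delete each rule $s$ that is trivial, or has $Ps_s\cap Ng_r\neq\emptyset$, or has $(Hd_s\cup Ng_s)\cap Ps_r\ne\emptyset$.*
2. *Delete the atoms of $Ps_r\cup Ng_r$ from the remaining rules.*

*The* deficiency *of $P$ relative to $r$ is*

$$\delta(P,r)=\max_{Q\subseteq P/r}\big(|Q|-|At(Q)\setminus H_r|\big).$$

*For trivial $r$ we put $\delta(P,r)=0$.*

Thus $0\le\delta(P,r)\le|P|$, and deleting rules from $P$ does not increase the deficiency.

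## 4. Some General Theorems

We want to eliminate atoms by resolution, and for this we need a class of constraints larger than the class of rules. A *literal* is an atom $p$ or its complement $\neg p$, with $v(\neg p)=1-v(p)$. The complement of a literal $\ell$ is written $\bar\ell$.

**Definition 2** *An* extended clause *$C$ consists of a finite set $L_C$ of literals and a family $E_C$ of subsets of $L_C$, called* exceptions. *Each exception has at most one positive and at most one negative literal. A valuation satisfies $C$ if some literal of $L_C$ has value 1, or all literals of some exception have value at least $\frac12$.*

The set $L_C$ may contain complementary literals, and an exception may be empty. From now on, "clause" means extended clause unless we say "ordinary". A clause over $a$ atoms has at most $(a+1)^2$ exceptions.

A *system* is a finite multiset of clauses, and a *solution* is a valuation satisfying all of them. The *skeleton* of a system is the multiset of ordinary clauses $L_C$. A classical model of the skeleton is a solution. We put

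$$d(\Gamma)=|\Gamma|-|At(\Gamma)|,\qquad \delta(\Gamma)=\max_{\Delta\subseteq\Gamma}d(\Delta).$$

A system $\Gamma$ is *tight* if $d(\Delta)<d(\Gamma)$ for every proper subsystem $\Delta$. A non-empty tight system has $\delta(\Gamma)=d(\Gamma)\ge1$.

For a program $Q$ and a set $G$ of atoms, let $\Gamma(Q,G)$ have the following clauses:

- for each $s\in Q$, a clause with literals $Hd_s\cup Ng_s\cup\{\neg b: b\in Ps_s\}$, whose exceptions are the sets $\{p\}$ with $p\in Ng_s$ and the sets $\{\neg b,h\}$ with $b\in Ps_s$, $h\in Hd_s$;
- for each $h\in G$, a *unit* with the single literal $\neg h$ and the exception $\{\neg h\}$.

By (1), the clause of $s$ is satisfied by the same valuations as $s$. The unit of $h$ says that $v(h)\le\frac12$.

**Lemma 1** *Let $r$ be non-trivial and $\Gamma=\Gamma(P/r,H_r)$. Then $P\models r$ iff $\Gamma$ is unsatisfiable. Moreover, $\delta(\Gamma)=\delta(P,r)$.*

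**Proof:** Suppose $v$ satisfies $P$ but not $r$. Then $v$ is 0 on $Ng_r$, and its minimum on $Ps_r$ exceeds its maximum on $Hd_r$. If that minimum is $\frac12$, change every value $\frac12$ to 1. By (1), the result still satisfies $P$ and violates $r$. Hence $P\not\models r$ iff $P$ is satisfied by a valuation that is 1 on $Ps_r$, 0 on $Ng_r$, and at most $\frac12$ on $H_r$.

A valuation with these values satisfies the rules deleted in Step 1 of Definition 1, and Step 2 does not affect whether it satisfies the others. This proves the first claim.

The subsystems of $\Gamma$ are the systems $\Gamma(Q,G)$ with $Q\subseteq P/r$ and $G\subseteq H_r$. We have

$$d(\Gamma(Q,G))=|Q|-|At(Q)\setminus G|, \tag{2}$$

which is largest when $G=H_r$. □

The next three lemmas follow the plan of Szeider's (2004) algorithm for ordinary clauses: discard matched clauses, resolve on literals that occur once, and then branch.

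**Lemma 2** *If $\Delta\subseteq\Gamma$ and $d(\Delta)=\delta(\Gamma)$, then $\Gamma$ is satisfiable iff $\Delta$ is. A tight such $\Delta$ can be found in polynomial time. If $\delta(\Gamma)=0$, then the skeleton of $\Gamma$ is satisfiable.*

**Proof:** For every $\Theta\subseteq\Gamma\setminus\Delta$ we have $d(\Delta\cup\Theta)\le d(\Delta)$, so $\Theta$ mentions at least $|\Theta|$ atoms outside $At(\Delta)$. By Hall's theorem, the clauses outside $\Delta$ can be matched to distinct such atoms. Each of these clauses can then be given a literal of value 1 without affecting $\Delta$. Taking $\Delta=\emptyset$ gives the last claim.

By the defect form of Hall's theorem, $\delta(\Gamma)$ is the number of clauses missed by a maximum matching of clauses to their atoms. So it is computable in polynomial time. To find a tight $\Delta$, delete clauses for as long as this can be done without decreasing δ. □

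In particular, a minimally unsatisfiable system is tight. We also need one fact about ordinary clauses.

**Theorem 3 (Davydov et al., 1998)** *A minimally unsatisfiable set of $a+1$ ordinary clauses over exactly $a\ge1$ atoms has an atom that occurs exactly once positively and exactly once negatively.*

**Lemma 3** *Let $\ell$ be a literal over an atom $p\in At(\Gamma)$, and suppose $\ell$ belongs to at most one clause. In polynomial time we can compute an equisatisfiable system $\Gamma'$ with fewer clauses, no new atoms, and $\delta(\Gamma')\le\delta(\Gamma)$.*

**Proof:** If every clause mentioning $p$ contains $\bar\ell$, delete those clauses. They can be satisfied by giving $\bar\ell$ the value 1.

Otherwise exactly one clause $C$ contains $\ell$, and $\bar\ell\notin L_C$. Delete $C$, and replace each clause $D$ containing $\bar\ell$ by a clause $D'$ with literals $(L_C\setminus\{\ell\})\cup(L_D\setminus\{\bar\ell\})$. The exceptions of $D'$ are those of $C$ and $D$ that do not mention $p$, together with all sets

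$$(e\setminus\{\ell\})\cup(f\setminus\{\bar\ell\}),\qquad \ell\in e\in E_C,\quad \bar\ell\in f\in E_D. \tag{3}$$

These sets again have at most one literal of each sign.

Fix values for all atoms other than $p$, and let α be the least value of $\ell$ that satisfies $C$. Raising $\ell$ cannot help any other clause. So it suffices to show that $D$ holds when $\ell$ has value α iff $D'$ holds. There are three cases.

- If $\alpha=0$, then $D$ holds. Also $C$ is satisfied by a literal or exception not mentioning $p$, so $D'$ holds.
- If $\alpha=\frac12$, then $C$ has no such literal or exception, but some $e\in E_C$ containing $\ell$ has all its other literals at least $\frac12$. So a set (3) satisfies $D'$ iff an exception containing $\bar\ell$ satisfies $D$. The remaining ways to satisfy $D$ and $D'$ coincide.
- If $\alpha=1$, then there is no such $e$ either. Both $D$ and $D'$ hold iff $D$ is satisfied by a literal or exception not mentioning $p$.

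Finally, a subsystem of $\Gamma'$ without new clauses is a subsystem of $\Gamma$. If it has new clauses, replace each $D'$ by $D$ and add $C$. This gives a subsystem of $\Gamma$ with one more clause and one more atom, and hence with the same value of $d$. □

Call $\Gamma$ *reduced* if it is tight and every literal over $At(\Gamma)$ belongs to at least two clauses. By Lemmas 2 and 3, any system can be made reduced in polynomial time, preserving satisfiability and unsatisfiability and without increasing δ.

Let $\Gamma[\ell]$ be the result of giving $\ell$ the value 1. That is, delete the clauses containing $\ell$, and from the others remove $\bar\ell$ and all exceptions containing $\bar\ell$.

**Lemma 4** *Let $\Gamma$ be reduced and $\ell$ a literal over $At(\Gamma)$. In polynomial time we can compute a system $\Gamma_\ell$ with $\delta(\Gamma_\ell)<\delta(\Gamma)$ that is either $\Gamma[\ell]$ or a subsystem of $\Gamma$ equisatisfiable with $\Gamma$.*

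**Proof:** Let $\delta=\delta(\Gamma)$. If $\delta(\Gamma[\ell])<\delta$, we are done. Otherwise compute a subsystem of $\Gamma[\ell]$ with $d\ge\delta$, and let $\Delta$ consist of the corresponding clauses of $\Gamma$. Then $d(\Delta)\ge\delta-1$, and $\Theta=\Gamma\setminus\Delta$ has at least two clauses, since it includes those containing $\ell$. By tightness, $d(\Delta)=\delta(\Delta)=\delta-1$. So the set $A=At(\Gamma)\setminus At(\Delta)$ has $|\Theta|-1\geq 1$ elements.

Let $F$ be the skeleton of $\Theta$ restricted to literals over $A$. For each proper subsystem $\Theta'$ of $\Theta$, tightness gives $d(\Delta\cup\Theta')\le d(\Delta)$, so $\Theta'$ mentions at least $|\Theta'|$ atoms of $A$. By Hall's theorem, every proper part of $F$ is satisfiable.

If $F$ were unsatisfiable, it would therefore be minimally unsatisfiable, and in particular free of repetitions and tautologies. By Theorem 3, some literal over $A$ would occur only once in $F$, and hence only once in $\Gamma$. This is impossible, so $F$ is satisfiable. Since $\Delta$ does not mention $A$, we can take $\Gamma_\ell=\Delta$. □

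For ordinary clauses this would finish the algorithm, since one can branch on any atom. Here an atom may also have the value $\frac12$, and fixing that value can increase the deficiency. The next lemma lets us avoid this branch. Write $v_{1/2}$ for the valuation that is $\frac12$ everywhere.

**Lemma 5** *Let $\Gamma$ have $a\ge1$ atoms and $a+\delta$ clauses, with $\delta\ge1$. In polynomial time we can compute a non-empty list of atoms, possibly with repetitions, with the following property. If $\Gamma$ is satisfiable but not by $v_{1/2}$, then some solution gives the value 0 or 1 to at least a fraction $1/(33\delta)$ of the entries.*

**Proof:** Call a clause *simple* if it has exactly one exception and that exception has two literals. Call it *compound* otherwise. For each compound clause select two distinct exceptions, or all of them if it has fewer than two. The atoms in the selected exceptions, at most four, form its *handle*.

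Call a literal over $At(\Gamma)$ *open* if it is not in the exception of any simple clause. Let $c$ be the number of compound clauses and $t$ the number of open literals. There are $a+\delta-c$ simple clauses, so

$$t\ge 2a-2(a+\delta-c)=2c-2\delta. \tag{4}$$

The list will be constructed from $\Gamma$ alone. For the analysis, suppose that $\Gamma$ is satisfiable but not by $v_{1/2}$. Choose a solution $v$ for which $U=\{p\in At(\Gamma):v(p)=\frac12\}$ is minimal under inclusion. Then $U\ne At(\Gamma)$.

Call an exception *active* if all its atoms are in $U$. Say that a clause *protects* $\ell$ if it has an active exception and all its active exceptions contain $\ell$. We use two facts.

**(I)** *Every literal $\ell$ over $U$ is protected by some clause.* By minimality, changing the value of $\ell$ to 0 violates some clause. This clause has no literal of value 1 under $v$, so it has an active exception. An active exception without $\ell$ would still satisfy it after the change.

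**(II)** *A clause protects at most two literals, and a compound clause whose handle lies in $U$ protects at most one.* The first claim is clear. For the second, either the clause has two distinct active exceptions, which share at most one literal, or it has at most one exception, of size at most one.

*Case 1: $t>c$.* List the atom of every open literal, followed by the atoms of every handle.

Let $t'$ count the open literals whose atom is outside $U$, and let $c'$ count the compound clauses whose handle is not contained in $U$. Only a compound clause can protect an open literal. So (I) and (II) give $t-t'\le c+c'$. Hence at least $t'+c'\ge g$ entries are outside $U$, where $g=t-c\ge1$.

By (4), $c\le g+2\delta$. The length of the list is therefore at most

$$t+4c=g+5c\le 6g+10\delta\le16\delta g.$$

*Case 2: $t\le c$.* By (4), $c\le2\delta$. So the union $W_0$ of all handles has at most $8\delta$ atoms.

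Call a literal *shared* if it is in the exceptions of at least two simple clauses. The exceptions of simple clauses contain $2(a+\delta-c)$ occurrences of $2a-t$ distinct literals. The difference between these numbers is at most $2\delta$, so shared literals account for at most $4\delta$ occurrences.

*Mark* a simple clause if its exception contains a shared literal or mentions an atom of $W_0$. Let $W_1$ consist of $W_0$ and the atoms in the exceptions of marked clauses. Clauses with a shared literal contribute at most $8\delta$ atoms. There are at most $2|W_0|$ other marked clauses, and each contributes at most one atom outside $W_0$. Thus $|W_1|\le32\delta$.

Form an undirected graph on $At(\Gamma)$ in which each simple clause joins the atoms of its exception. Loops are allowed. If some connected component is disjoint from $W_0$, choose one such component $K$ and add one of its atoms to $W_1$. Let $W$ be the resulting set. It is non-empty, has at most $33\delta$ elements, and is our list. It remains to show that $W\not\subseteq U$.

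Suppose $W\subseteq U$. We first show that $U$ is a union of components. Let $C$ be a simple clause with exception $\{\ell,\ell'\}$, where the atom of $\ell$ is in $U$. If $C$ is marked, both atoms are in $W\subseteq U$. If not, then $\ell$ is not shared and its atom is outside $W_0$. No compound clause protects $\ell$, because all selected exceptions are active and do not contain $\ell$. By (I), $C$ itself protects $\ell$. So its exception is active, and the atom of $\ell'$ is in $U$.

Since $W_0\subseteq U\ne At(\Gamma)$, some component is disjoint from $W_0$. Hence $K$ was chosen, and $K\subseteq U$. Change the value of every atom of $K$ to 0. Every clause remains satisfied:

- A clause with a literal of value 1 keeps it.
- A simple clause whose exception lies in $K$ now has a negative literal of value 1.
- The exceptions of the other simple clauses are untouched.
- A compound clause with no literal of value 1 under $v$ has an exception, and hence a selected one. That exception is active and untouched.

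This contradicts the minimality of $U$. □

We now combine the lemmas by guessing and repeating, as in the algorithm of Becker, Bar-Yehuda, and Geiger (2000) for loop cutsets.

**Theorem 4** *Let $\Gamma$ have size $N$, $a$ atoms, and $\delta(\Gamma)=\delta$. Its satisfiability can be decided*

1. *deterministically in time $(2a+1)^{\delta}N^{O(1)}$;*
2. *in time $2^{O(\delta)}\delta!\,N^{O(1)}$ by a randomized algorithm that never accepts an unsatisfiable system, and accepts a satisfiable one with probability at least $\frac12$.*

**Proof:** Repeat the following round.

1. Make $\Gamma$ reduced.
2. If $v_{1/2}$ satisfies $\Gamma$, accept. Otherwise, if $\Gamma$ has no atoms, reject.
3. Choose a literal $\ell$ over $At(\Gamma)$ and replace $\Gamma$ by $\Gamma_\ell$.

The numbers of atoms and clauses never grow, so each round takes polynomial time. A reduced system of deficiency 0 is empty and is accepted. By Lemma 4, Step 3 is therefore executed at most δ times.

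An unsatisfiable system stays unsatisfiable, whatever literal is chosen. A satisfiable system that reaches Step 3 has a solution in which some literal has value 1, and it stays satisfiable if such a literal is chosen. Trying all literals proves the first claim.

For the second, choose a uniformly random entry of the list in Lemma 5, and a random sign. If the current deficiency is $j$, this preserves satisfiability with probability at least $1/(66j)$. So a run accepts a satisfiable system with probability at least $1/(66^\delta\delta!)$, and $66^\delta\delta!$ independent runs all fail with probability at most $1/e$. Approximating each uniform choice by coin flips loses at most a factor of two per round, which the bound absorbs. □

## 5. Solving the k-1-0 Problem

Throughout this section $r$ is non-trivial, since trivial rules can always be deleted.

### 5.1 The Problem for Deficiency One

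Say that an atom $q$ *depends on* $p$ in a program $Q$ if there are atoms $p=p_0,\dots,p_j=q$, with $j\ge0$, such that for each $i<j$ some $s\in Q$ has $p_i\in Ps_s$ and $p_{i+1}\in Hd_s$.

**Definition 3** *The pair $(P,r)$ satisfies the* path condition *if there are $Q\subseteq P/r$ and $G\subseteq H_r$ such that:*

1. *every classical valuation satisfying $Q$ gives some atom of $G$ the value 1;*
2. *no atom of $G$ depends in $Q$ on an atom that occurs under "not" in $Q$.*

To prove this condition correct, we associate with a system $\Gamma$ a directed graph on $At(\Gamma)$ and two extra vertices σ and τ. Each exception gives one arc. Its tail is the atom of the negative literal, or σ if there is none. Its head is the atom of the positive literal, or τ if there is none.

**Lemma 6** *Suppose that the skeleton of $\Gamma$ is unsatisfiable.*

*(a) If $\Gamma$ is satisfiable, then its graph has a path from σ to τ.*

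*(b) If $\Gamma$ is tight and $d(\Gamma)=1$, the converse holds.*

**Proof:** (a) Take a solution $v$. Round each atom of value $\frac12$ to 1 if it is reachable from σ, and to 0 otherwise. The result falsifies some $L_C$. Then $C$ has no literal of value 1 under $v$, so it has an exception all of whose atoms have value $\frac12$. Let $x\to y$ be the arc of this exception.

The literals of the exception are false after rounding. So $x$ is σ or was rounded to 1, and in either case $x$ is reachable. Hence $y$ is reachable. But $y$ is τ or was rounded to 0, so $y=\tau$.

(b) We use induction on the number of atoms. If there are none, the path shows that the only clause has the empty exception, and so it is satisfied.

Otherwise, the skeleton is minimally unsatisfiable by tightness and Lemma 2. By Theorem 3, some atom $p$ occurs only in two clauses, positively in $C$ and negatively in $D$. Apply the construction of Lemma 3 to replace them by $D'$.

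The new skeleton is unsatisfiable, because on skeletons this is elimination of $p$ by resolution. The correspondence between subsystems in the proof of Lemma 3 shows that the new system is tight with $d=1$. By (3), its graph is obtained by deleting $p$ and adding an arc $x\to y$ whenever $x\to p\to y$. So it still has a path from σ to τ. By induction the new system is satisfiable, and hence so is $\Gamma$. □

**Theorem 5 (The k-1-0 problem for deficiency one)** *The path condition implies $P\models r$. If $\delta(P,r)\le1$, or if $|P|\le2$, then $P\models r$ iff the path condition holds.*

**Proof:** Item 1 of Definition 3 says that the skeleton of $\Gamma(Q,G)$ is unsatisfiable. Item 2 says that its graph has no path from σ to τ. So the first claim follows from Lemmas 6(a) and 1.

Now suppose $P\models r$, and take a minimally unsatisfiable subsystem $\Delta=\Gamma(Q,G)$ of $\Gamma(P/r,H_r)$. It is tight and non-empty, and its skeleton is unsatisfiable. By Lemma 6(b), it suffices to prove $d(\Delta)\le1$. This follows from Lemma 1 if $\delta(P,r)\le1$, and from (2) if $|Q|\le1$.

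By (2), the only case left to exclude is $|Q|=2$ with $At(Q)\subseteq G$. In this case neither rule of $Q$ has an empty body, since that rule and the units would already be unsatisfiable. Also, every valuation with values in $\{0,\frac12\}$ satisfies the units, and so violates a rule of $Q$.

The zero valuation violates a rule $s_1$. So $Ps_{s_1}=\emptyset$, and there is some $p\in Ng_{s_1}$. The valuation $v_{1/2}$ satisfies $s_1$, so it violates the other rule $s_2$. Hence $Ng_{s_2}=\emptyset$, $Ps_{s_2}\ne\emptyset$ and $Hd_{s_2}=\emptyset$.

The valuation that is $\frac12$ on $p$ and 0 elsewhere must also violate $s_2$. Therefore $s_2$ is the constraint $\leftarrow p$. But this constraint implies the unit of $p$, contradicting the minimality of $\Delta$. □

When $\delta(P,r)\le1$, no search for $Q$ and $G$ is needed. The tight subsystem of Lemma 2 supplies them, and if it is empty then $P\not\models r$. By the proof of Lemma 6(b), item 1 then holds iff repeatedly resolving away an atom that occurs once with each sign, in two different clauses, ends in the empty clause.

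Theorem 5 also explains the form of Theorem 2. When $|Q|=2$, the minimal subsystem has exactly one atom $p$ outside $G$. This atom occurs with both signs, and the other atoms of $Q$ occur only in heads. These are items 1 and 2 of Theorem 2. The only possible forbidden path leads from a negated $p$ through the other rule into $G$, and item 3 excludes it.

For a larger example, take

$$P=\{(h\leftarrow not\,p),\ (q\leftarrow p),\ (u\leftarrow p,q),\ (\leftarrow q,u)\},\qquad r=(h\leftarrow).$$

The deficiency is one, $h$ follows classically, and $h$ does not depend on $p$. So $P\models r$. If the last rule is changed to $h\leftarrow q,u$, then $h$ still follows classically. But it now depends on $p$, so $r$ cannot be deleted.

Neither bound in Theorem 5 can be raised. The program

$$\{(h\leftarrow not\,p),\ (\leftarrow not\,h),\ (\leftarrow p,h)\}$$

has three rules and deficiency two relative to $h\leftarrow$. It entails that rule, since it successively forces $v(h)\ge\frac12$, $v(p)=0$ and $v(h)=1$. Yet the path condition fails. The choice $G=\emptyset$ fails because the program has a classical model. For $G=\{h\}$, item 2 excludes the second rule, and then $p=1$, $h=0$ violates item 1.

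### 5.2 The Problem for Bounded Deficiency

For larger deficiency we still have an exact and effective test.

**Theorem 6 (The k-1-0 problem for deficiency δ)** *Let $P$ and $r$ have total size $N$ and $a$ atoms, and let $\delta=\delta(P,r)$. Whether $P\models r$ can be decided*

1. *deterministically in time $(2a+1)^\delta N^{O(1)}$;*
2. *in time $2^{O(\delta)}\delta!\,N^{O(1)}$ by a randomized algorithm that is always correct when $P\models r$, and is correct with probability at least $\frac12$ otherwise.*

*The hidden constants do not depend on δ or on the number of rules.*

**Proof:** Apply Theorem 4 to the system in Lemma 1. □

Repeating the second test $j$ times reduces its error probability to $2^{-j}$. Its running time is polynomial as long as $\delta=O(\log N/\log\log N)$.

The dependence on δ is unlikely to be subexponential. A set of $k$ ordinary clauses can be written as $k$ constraints. These entail a fact over a new atom iff the clauses are unsatisfiable, and their deficiency is at most $k$. So an algorithm with running time $2^{o(\delta)}N^{O(1)}$ would refute the exponential time hypothesis, in its deterministic or randomized form respectively (Impagliazzo, Paturi, & Zane, 2001).

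### 5.3 The Problem for Arbitrary Deficiency

Lin and Chen (2007, Theorem 4) showed that strong equivalence is preserved when an arbitrary map $f$ is applied to the atoms. We show that, together with the path condition, this accounts for all positive instances. The idea comes from Szeider's (2003) analogous result for ordinary clauses.

Say that $\Gamma^*$ *covers* $\Gamma$ if there is a map $f$ on atoms that is one-to-one within each clause of $\Gamma^*$ and turns each such clause into a clause of $\Gamma$.

**Lemma 7** *An unsatisfiable system $\Gamma$ in which no clause contains complementary literals is covered by an unsatisfiable system $\Gamma^*$ with $\delta(\Gamma^*)\le1$.*

**Proof:** We use induction on the number of atoms. Some clause $C$ is violated by $v_{1/2}$, and so has no exceptions. Let its literals be $\ell_1,\dots,\ell_j$. If $j=0$, take $\Gamma^*=\{C\}$.

Otherwise each $\Gamma[\ell_i]$ is unsatisfiable, and by induction has an unsatisfiable cover $\Delta_i$ with $\delta(\Delta_i)\le1$. We may take the $\Delta_i$ to have disjoint sets of atoms. We may also take them minimally unsatisfiable, hence tight with $d=1$.

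Let $q_i$ be a new atom, mapped to the atom of $\ell_i$, and let $\ell_i^*$ be the literal over $q_i$ with the sign of $\ell_i$. In each clause of $\Delta_i$, use $q_i$ to restore the literal and exceptions, if any, that its image lost in passing from $\Gamma$ to $\Gamma[\ell_i]$. The resulting system $\Delta_i^+$ covers $\Gamma$, and $\Delta_i^+[\ell_i^*]=\Delta_i$.

If some $\Delta_i^+$ does not mention $q_i$, it is the required cover. Otherwise let $\Gamma^*$ consist of all the $\Delta_i^+$ and the clause $C^*$ with literals $\ell_1^*,\dots,\ell_j^*$ and no exceptions. A solution would give some $\ell_i^*$ the value 1 and then satisfy $\Delta_i$. So $\Gamma^*$ is unsatisfiable.

In each $\Delta_i^+$, match one clause that mentions $q_i$ to $q_i$. By tightness and Hall's theorem, its other clauses can be matched to distinct atoms of $\Delta_i$. Only $C^*$ is unmatched, so $\delta(\Gamma^*)\le1$. □

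**Theorem 7 (The general k-1-0 problem)** *$P\models r$ iff there are a program $P^*$, a non-trivial rule $r^*$, and a map $f$ on atoms such that $f(P^*)\subseteq P$, $f(r^*)=r$, $\delta(P^*,r^*)\le1$, and $(P^*,r^*)$ satisfies the path condition.*

**Proof:** The "if" part follows from Theorem 5 and preservation under $f$.

For the converse, apply Lemma 7 to $\Gamma(P/r,H_r)$, taking all atoms of $\Gamma^*$ to be new. Extend $f$ by the identity on $At(r)$. Each clause of $\Gamma^*$ is either the clause of a renamed rule of $P/r$ or the unit of an atom mapped into $H_r$.

Let $P^*$ consist of the renamed rules, with the atoms removed in Step 2 of Definition 1 put back. Let $r^*$ be $r$ with the atoms of the units added to its head. Then $f(P^*)\subseteq P$ and $f(r^*)=r$.

The system $\Gamma(P^*/r^*,H_{r^*})$ arises from $\Gamma^*$ by removing repetitions and adding units whose atoms occur nowhere else. So it is unsatisfiable and has deficiency at most one. Lemma 1 and Theorem 5 finish the proof. □

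Like Wong's (2008) completeness theorem, this characterizes entailment without giving an efficient test. Our construction of $P^*$ has no polynomial size bound.

## 6. Program Simplification

Theorem 6 extends to replacements of any number of rules.

**Corollary 1 (The k-m-n problem)** *Suppose that $\delta(P_1,r)\le\delta$ for all $r\in P_2\setminus P_1$, and $\delta(P_2,r)\le\delta$ for all $r\in P_1\setminus P_2$. Then $P_1\simeq_{se}P_2$ can be decided within the bounds of Theorem 6.*

**Proof:** Test each of these entailments, and report equivalence iff all tests report entailment. □

The hypothesis can be checked in polynomial time by Lemmas 1 and 2. It can also follow from the shape of the programs.

**Corollary 2** *Fix $c$ and $w$. Strong equivalence is decidable in deterministic polynomial time for programs in which no atom occurs in the heads of two rules, at most $c$ rules have an empty head, and every rule $s$ has $|Hd_s\cup Ng_s|\le w$. Positive bodies and recursion are unrestricted.*

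**Proof:** Let $P$ be one of the programs and $r$ a non-trivial rule of the other. A rule of $P$ that survives Step 1 of Definition 1 has no head atom in $Ps_r$. At most $w$ rules of $P$ have a head atom in $Hd_r\cup Ng_r$. So all but at most $c+w$ surviving rules have a head atom of their own outside $At(r)$. Thus $\delta(P,r)\le c+w$, and Corollary 1 applies. □

Finally, a simplifier is mainly interested in deletions whose justification uses no unnecessary rule. For these, the deficiency is a plain count.

**Corollary 3** *Let $r$ be non-trivial, and put $j=|P|-|At(P)\setminus At(r)|$. If $P$ entails $r$ and no proper subset of $P$ does, then $\delta(P,r)=j\ge1$. For each fixed $j$, whether $P$ entails $r$ minimally in this sense is decidable in deterministic polynomial time.*

**Proof:** By minimality and Lemma 1, $|P/r|=|P|$. If $Q\subseteq P/r$ attains the maximum in Definition 1, then $\Gamma(Q,H_r)$ is unsatisfiable by Lemma 2. So $Q=P/r$ and $\delta(P,r)=j$. This number is positive, since systems of deficiency 0 are satisfiable.

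For the test, reject unless $\delta(P,r)=j$. Then apply Theorem 6 to $P$ and to each program obtained from it by deleting one rule. □

## 7. Concluding Remarks and Future Work

Lin and Chen's condition for two rules is a case of a condition that is exact for any number of rules of deficiency at most one. For every fixed deficiency, deleting a rule remains decidable in polynomial time.

Two questions remain open. The first is whether the fixed-parameter algorithm can be made deterministic. Only Case 1 of Lemma 5 produces a list that is too long to search exhaustively. The second is whether the factor $\delta!$ can be removed. This would match both the classical bound of $2^{O(\delta)}$ and the conditional lower bound in Section 5.2.
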